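# Rates of convergence for likelihood-based estimation of a star-shaped distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** A distribution function $F$ on $[0,\infty)$ is star-shaped if $F(x)/x$ is nondecreasing as long as $F(x)<1$. Jongbloed (2009) obtained a pointwise consistent estimator of $F$ from a smoothed likelihood, in which the $n$ ordered observations are grouped in blocks of size $k$, with $k\to\infty$ and $k/n\to0$. We determine the maximal supremum-norm risk of this estimator (with jumps allowed at tied knots) to within $7/\sqrt n$, for every $n$ and all nonrandom block sizes. For equal blocks it is $k/n+1/(e\sqrt{2\pi k})+O(1/k+1/\sqrt n)$, and no nonrandom block sizes give an order below $n^{-1/3}$. We also show that maximizing a fixed weighted sum of smoothed log likelihoods, with no tuning parameter, gives risk at most $10\log n/\sqrt n$ for $n\ge4$. This bound holds over any class of univariate distribution functions containing $F$, including the star-shaped class and the class with increasing failure rate average.

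**Keywords** Composite likelihood · Maximal risk · Maximum smoothed likelihood · Shape constrained estimation · Spacings

## 1 Introduction

In a model without a dominating measure there is no canonical likelihood, and plausible substitutes can lead to inconsistent estimators. Two well-known examples are the star-shaped distributions (Barlow et al. 1972) and the distributions with increasing failure rate average, or IFRA (Boyles et al. 1985). One general remedy is to replace density values by the probabilities of the intervals between successive observations. This is the maximum product of spacings method of Cheng and Amin (1983) and Ranneby (1984). It is consistent in several shape constrained models (Shao and Hahn 1999; Shao 2001). Versions with spacings of increasing order have been studied in parametric models by Ekström et al. (2020).

For star-shaped distributions, Jongbloed (2009) found that ordinary spacings do not suffice. His main theorem states that spacings of order $k$, with $k\to\infty$ and $k/n\to0$, give an estimator that converges in probability at each point. He interpreted it as a maximum smoothed likelihood estimator (MSLE), and expected the method to work in other models too, such as the IFRA model. As far as we know, neither the accuracy of this estimator nor the right amount of smoothing has been determined.

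In Sect. 2 we describe the model and review the available estimators. In Sect. 3 we define the smoothed likelihood for an arbitrary grid of ranks, in a form that accommodates atoms.

In Sect. 4 we prove that the MSLE is strongly uniformly consistent in *every* correctly specified univariate model, under Jongbloed's conditions on $k$. We then remove $k$ altogether by adding up the log likelihoods of dyadic grids. The resulting estimator has risk $O(\log n/\sqrt n)$, again in every such model (Theorem 2).

In Sect. 5 we return to a single grid and the star-shaped model. For each nonrandom grid of ranks we compute the maximal risk up to an error $7/\sqrt n$ (Theorem 3). The best equal blocks give $3(8\pi e^2n)^{-1/3}$ to first order, and unequal nonrandom blocks cannot improve the rate. We also find the limit of the estimator for every fixed $k$ and every star-shaped $F$. Sect. 6 contains some closing remarks.

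## 2 Star-shaped distributions and their estimation

For $\alpha\ge1$, let $\mathcal S_\alpha$ be the class of distribution functions $F$ with $F(0)=0$ for which $F(x)/x^\alpha$ is nondecreasing on $\{x>0:F(x)<1\}$. The star-shaped distributions form $\mathcal S_1$. The subclasses with $\alpha>1$ satisfy the star-shape constraint with a margin.

Let $Q$ be the quantile function of $F$, so that $F(Q(u)-)\le u\le F(Q(u))$. If $F\in\mathcal S_\alpha$, then

$$u\mapsto u/Q(u)^\alpha\ \text{ is nondecreasing on }(0,1].\tag{1}$$

For $u<v<1$ the required inequality is clear if $Q(u)=Q(v)$. Otherwise

$$\frac{u}{Q(u)^\alpha}\le\frac{F(Q(u))}{Q(u)^\alpha}\le\frac{F(Q(v)-)}{Q(v)^\alpha}\le\frac{v}{Q(v)^\alpha}.$$

Letting $v\uparrow1$ covers $v=1$ and shows that $Q(1)<\infty$. Conversely, a positive, continuous, strictly increasing $Q$ satisfying (1) is the quantile function of a continuous member of $\mathcal S_\alpha$.

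Several consistent estimators in $\mathcal S_1$ make no use of a likelihood. Barlow et al. (1972) use isotonic regression. Wang (1988) studies the greatest star-shaped minorant of the empirical distribution function, which is $\sqrt n$-consistent. El Barmi et al. (2017) study a least squares estimator, and El Barmi et al. (2021) give a consistent estimator in the IFRA model. For the related constraint of uniform stochastic ordering, see Dykstra et al. (1991) on likelihood methods and Arcones and Samaniego (2000) on $\sqrt n$ limit theory.

The results closest to ours are Theorems 2 and 4 of Jongbloed (2009). The first says that for $k=1$ and uniform $F$ the MSLE tends to $x^{1+1/e}$. The second is the consistency theorem quoted above, for $F\in\mathcal S_1$ with support $[0,1]$.

We use the following notation and standard facts. The sample is $X_i=Q(U_i)$, $1\le i\le n$, with independent standard uniform $U_i$. Its empirical distribution function is $\mathbb F_n$, and $\|\cdot\|$ is the supremum norm. Let $D_n$ be the Kolmogorov distance between the empirical and the true distribution function of the $U_i$. Then $D_n\to0$ a.s., and

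$$\|\mathbb F_n-F\|\le D_n,\qquad |U_{(i)}-i/n|\le D_n,\qquad ED_n\le n^{-1/2}.\tag{2}$$

The last bound follows from $P(D_n>t)\le2e^{-2nt^2}$ (Massart 1990), which gives $ED_n^2\le(1+\log2)/(2n)$.

If $S_i$ is the $i$th partial sum of independent standard exponential variables, then

$$(U_{(1)},\dots,U_{(n)})=^d(S_1,\dots,S_n)/S_{n+1}.\tag{3}$$

By Rényi's representation, the variables $E_l=l\log(U_{(l+1)}/U_{(l)})$, $1\le l<n$, are independent and standard exponential. We write $W_k$ for a Gamma$(k)$ variable. Stirling's formula is used in the form

$$\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\sigma(x)},\qquad \sigma\text{ decreasing},\quad 0<\sigma(x)<\frac1{12x}.\tag{4}$$

## 3 Smoothed likelihoods on a grid of ranks

A *grid* $r$ is a sequence of integers $0=r_0<r_1<\dots<r_m=n$. Put

$$k_j=r_j-r_{j-1},\qquad u_j=r_j/n,\qquad z_j=X_{(r_j)},\qquad h=\max_jk_j/n.$$

For $1\le k\le n$, the *$k$-grid* has $r_j=jk\wedge n$ and $m=\lceil n/k\rceil$. The smoothed log likelihood of a vector $0=p_0\le p_1\le\dots\le p_m\le1$ is

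$$\ell_r(p)=\sum_{j=1}^mk_j\log(p_j-p_{j-1}).\tag{5}$$

Let $\mathcal F$ be any class of distribution functions on $\mathbb R$ that contains $F$. Call a pair $(G,p)$ *admissible* if $G\in\mathcal F$ and

$$G(z_j-)\le p_j\le G(z_j),\qquad1\le j\le m.\tag{6}$$

For continuous $G$ this forces $p_j=G(z_j)$, and in the absence of ties (5) is then Jongbloed's criterion. For discontinuous $G$ it lets a jump be shared between neighbouring blocks. See Shao and Hahn (1999) for an earlier extension of the spacings method to discontinuous distributions.

The pair $(F,p^0)$ with $p^0_j=U_{(r_j)}$ is always admissible. By an MSLE we mean any measurably chosen admissible pair $(\hat F,\hat p)$ with

$$\ell_r(\hat p)\ge\ell_r(p^0)-1.\tag{7}$$

This includes every maximizer of (5) over the admissible pairs, and every pair within $1$ of the supremum. So we need not assume that the supremum is attained.

For an admissible pair and $z_{j-1}\le x<z_j$ (read $x<z_1$ if $j=1$),

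$$p_{j-1}\le G(x)\le p_j,\qquad u_{j-1}\le\mathbb F_n(x)\le u_j.\tag{8}$$

For $x\ge z_{m-1}$ we also have $G(x)\in[p_{m-1},1]$ and $\mathbb F_n(x)\in[u_{m-1},1]$. Hence

$$\|G-\mathbb F_n\|\le h+\max_{0\le j<m}|p_j-u_j|.\tag{9}$$

In the star-shaped model we follow Jongbloed and maximize (5) over the vectors with $p_j/z_j$ nondecreasing. The next lemma is his Corollary 1. We repeat the short argument because we allow the $z_j$ to coincide.

**Lemma 1** *With $\mu_i=r_{i-1}/r_i$, the maximizer is*

$$\hat p_j=u_j\prod_{i=j+1}^m\Big(1\wedge\frac{z_{i-1}}{\mu_iz_i}\Big),\qquad 1\le j\le m.\tag{10}$$

*Proof* In terms of $\lambda_i=p_{i-1}/p_i$, the constraints are $\lambda_i\le z_{i-1}/z_i$, and

$$\ell_r(p)=n\log p_m+\sum_{i=2}^m\{k_i\log(1-\lambda_i)+r_{i-1}\log\lambda_i\}.$$

This is maximal for $p_m=1$ and $\lambda_i=\mu_i\wedge(z_{i-1}/z_i)$. □

Let $\hat F_r$ be the distribution function obtained by joining $(0,0),(z_1,\hat p_1),\dots,(z_m,\hat p_m)$ by line segments, where a vertical segment represents a jump. The ratio of ordinate to abscissa is nondecreasing along each segment, so $\hat F_r\in\mathcal S_1$. By (1), $p^0_j/z_j$ is nondecreasing, so $(\hat F_r,\hat p)$ satisfies (7). For the $k$-grid we write $\hat F_{n,k}$.

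For continuous $F$, this is exactly Jongbloed's estimator. In the presence of ties his version merges equal knots and stays continuous, which rules out uniform consistency when $F$ has an atom. That version is covered by Corollary 1 below.

## 4 Consistency and rates in an arbitrary model

The proofs in this section use the standard device of comparing the likelihood of the estimator with that of the truth. No condition on $\mathcal F$ is needed, because the law of $p^0$ does not depend on $F$. Write

$$K_r(p)=\ell_r(u)-\ell_r(p)=\sum_{j=1}^mk_j\log\frac{k_j/n}{p_j-p_{j-1}}.$$

**Lemma 2** *For a nonrandom grid, $E\exp(K_r(p^0)/2)\le2^{m+1}$.*

*Proof* Use (3), and put $G_j=S_{r_j}-S_{r_{j-1}}$. Since $n\log(S_{n+1}/n)\le S_{n+1}-n$,

$$K_r(p^0)\le\sum_{j=1}^m\{k_j\log(k_j/G_j)+G_j-k_j\}+(S_{n+1}-S_n).$$

The $m+1$ terms are independent, and $E\exp((S_{n+1}-S_n)/2)=2$. If $Y$ is a term in braces with $k_j=k$, then (4) gives

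$$Ee^{Y/2}=(2k/e)^{k/2}\,\frac{\Gamma(k/2)}{\Gamma(k)}=\sqrt2\,e^{\sigma(k/2)-\sigma(k)}\le\sqrt2\,e^{1/6}<2.\qquad\square$$

**Theorem 1** *Let $\mathcal F$ be any class of distribution functions on $\mathbb R$ containing $F$. Let $(\hat F,\hat p)$ be an MSLE, and put $\Delta=\max_j|\hat p_j-u_j|$.*

*(i) For a nonrandom grid,*
$$E\|\hat F-F\|\le h+\sqrt{\frac{(m+2)\log2}{n}}+\frac1{\sqrt n}.$$

*(ii) If the grid depends on the data but $m\le m_n$ for a nonrandom $m_n=o(n)$, then $\Delta\to0$ a.s. If also $h\to0$ a.s., then $\|\hat F-F\|\to0$ a.s.*

*Proof* Add a cell with masses $0$ and $1-p_m$ to the increments of $u$ and $p$, respectively. Then $K_r(p)/n$ is the Kullback–Leibler divergence between two probability vectors. By Pinsker's inequality it is at least twice their squared total variation distance. With (7) this gives

$$2n\Delta^2\le K_r(\hat p)\le K_r(p^0)+1.$$

For a nonrandom grid, Lemma 2 yields $Ee^{n\Delta^2}\le2^{m+2}$. Now (i) follows from Jensen's inequality, (9) and (2).

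For (ii) we take a union bound over grids, as is customary for data-dependent histograms (Lugosi and Nobel 1996). For $m_n\le n$ there are at most $(en/m_n)^{m_n}$ grids with $m\le m_n$. Hence

$$P(\Delta>\epsilon)\le4(2en/m_n)^{m_n}e^{-n\epsilon^2}=e^{-n\epsilon^2+o(n)}.$$

The Borel–Cantelli lemma and (9) complete the proof. □

For the $k$-grid, Theorem 1 gives risk $O(k/n+k^{-1/2})$, and strong uniform consistency when $k\to\infty$ and $k/n\to0$. It applies to the IFRA class, and to the class of all products $GH$ of an arbitrary distribution function $G$ with a fixed one $H$. These are the two univariate models for which Jongbloed (2009, Sect. 5) expected consistency. His own theorem also follows, with almost sure convergence.

**Corollary 1** *Let $F\in\mathcal S_1$ have support $[0,1]$, and let $k\to\infty$ and $k/n\to0$. Let $\tilde F_n$ be Jongbloed's continuous estimator, whose knots are the distinct values among the $X_{(jk\wedge n)}$. Then a.s. $\tilde F_n(x)\to F(x)$ for all $x$.*

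*Proof* We have $\tilde F_n=\hat F_r$ for the random grid formed by the distinct numbers $n\mathbb F_n(X_{(jk\wedge n)})$. So $\Delta\to0$ a.s. by Theorem 1(ii). Almost surely, every open subinterval of $[0,1]$ eventually contains more than $k$ observations, and hence a knot. Thus each $x\in[0,1)$ eventually lies in an interval $[z_{j-1},z_j)$, where $z_0=0$ and $z_j\to x$. Fewer than $k$ observations lie strictly between two successive knots, so

$$\mathbb F_n(x)-k/n-\Delta\le\tilde F_n(x)\le\mathbb F_n(z_j).$$

Both bounds tend to $F(x)$, by (2) and right continuity. Outside $[0,1)$ the two functions agree. □

A coarse grid leaves $F$ undetermined between the knots, while on a fine grid small errors can accumulate over many cells. We now use coarse and fine grids together. For $n\ge4$, let $\nu=\lfloor\log_2\sqrt n\rfloor$ and define the nested grids

$$r^s_j=\lfloor jn2^{-s}\rfloor,\qquad0\le j\le2^s,\quad1\le s\le\nu.$$

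For a vector $p$ on the finest grid $r^\nu$, put

$$\ell^*(p)=\sum_{s=1}^\nu2^{-s}\,\ell_{r^s}(p),\tag{11}$$

where the $s$th term is evaluated at the restriction of $p$ to $r^s$. This is a composite log likelihood in the sense of Lindsay (1988). Kolaczyk and Nowak (2004) use likelihoods on nested dyadic partitions for a different purpose, complexity penalized estimation.

A *multiscale MSLE* is an admissible pair on $r^\nu$ satisfying (7) with $\ell^*$ in place of $\ell_r$. In the star-shaped model one is obtained by maximizing the concave function (11) under the linear constraints of Lemma 1, and interpolating as before.

**Theorem 2** *Let $\mathcal F$ be any class of distribution functions on $\mathbb R$ containing $F$, and let $n\ge4$. Every multiscale MSLE satisfies*

$$E\|\hat F-F\|\le\frac{10\log n}{\sqrt n}.$$

*Moreover, $\|\hat F-F\|=O(\log n/\sqrt n)$ a.s.*

*Proof* Put $K_s=K_{r^s}(\hat p)\ge0$ and $A=\sum_s2^{-s}K_s$. By definition, $A\le1+\sum_s2^{-s}K_{r^s}(p^0)$. The weights $2^{-s}$ sum to less than one, so Hölder's inequality and Lemma 2 give

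$$Ee^{A/2}\le e^{1/2}\prod_{s=1}^\nu\big(2^{2^s+1}\big)^{2^{-s}}\le e^{1/2}\,2^{\nu+1}.$$

Hence $EA\le1+2(\nu+1)\log2\le4\nu$. By the Borel–Cantelli lemma, a.s. $A\le6\log n$ for all large $n$.

Consider a cell of $r^s$, and let $a$ and $b$ be the increments of $u$ and $\hat p$ over it. As $n2^{-s}\ge2$, we have $a\le2^{-s}+1/n\le\frac32\,2^{-s}$. The inequality $\log y\le y-1$ at $y=\sqrt{b/a}$ gives

$$a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2.$$

The left sides, summed over the cells of $r^s$, equal $K_s/n-1+\hat p_m\le K_s/n$, where $m=2^\nu$. So $(\sqrt a-\sqrt b)^2\le K_s/n$ for each cell, and

$$|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2\le\sqrt{6\cdot2^{-s}K_s/n}+K_s/n.$$

Next we use the dyadic decomposition familiar from the Rademacher–Menshov inequality. For $j<2^\nu$, the binary expansion of $j$ splits $(0,r_j^\nu]$ into cells, at most one from each grid. By the Cauchy–Schwarz inequality and $2^\nu\le\sqrt n$,

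$$\max_{j<2^\nu}|\hat p_j-u_j|\le\sqrt{\frac{6\nu A}n}+\frac{2^\nu A}n\le\frac{\sqrt{6\nu A}+A}{\sqrt n}.$$

The finest grid has $h\le\frac32\,2^{-\nu}\le3/\sqrt n$. Therefore (9) gives

$$\|\hat F-F\|\le\frac{\sqrt{6\nu A}+A+3}{\sqrt n}+D_n.$$

The expectation of the right side is at most $(\sqrt{24}\,\nu+4\nu+4)/\sqrt n\le13\nu/\sqrt n\le10\log n/\sqrt n$. The almost sure statement follows as well, since $D_n=O(\sqrt{\log n/n})$ a.s. by Massart's inequality. □

## 5 Maximal risk and (in)consistency of the star-shaped MSLE

We now show that no single nonrandom grid comes close to Theorem 2 in the star-shaped model. Fix $\alpha\ge1$ and a nonrandom grid $r$, and let

$$R_\alpha(r)=\sup_{F\in\mathcal S_\alpha}E\|\hat F_r-F\|.$$

For the $k$-grid we write $R_\alpha(n,k)$.

By Rényi's representation, the ratios $V_i=p^0_{i-1}/p^0_i$, $2\le i\le m$, are independent. The law of $V_i$ is Beta$(r_{i-1},k_i)$, with mean $\mu_i$. Define

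$$\xi_i=\big(1-V_i^{1/\alpha}/\mu_i\big)^+,\qquad d_i=E\xi_i,\qquad T_j=\prod_{i>j}(1-\xi_i),\qquad t_j=\prod_{i>j}(1-d_i).$$

For $F\in\mathcal S_\alpha$, property (1) gives $z_{i-1}/z_i\ge V_i^{1/\alpha}$. So (10) implies

$$u_jT_j\le\hat p_j\le u_j.\tag{12}$$

**Lemma 3** *We have $u_{i-1}d_i\le\sqrt{k_i}/n$. Moreover, $M=\max_{j\ge1}u_j|T_j-t_j|$ satisfies $EM\le4/\sqrt n$.*

*Proof* Since $V_i^{1/\alpha}\ge V_i$,

$$E\xi_i^2\le\frac{\operatorname{Var}V_i}{\mu_i^2}=\frac{k_i}{r_{i-1}(r_i+1)}.$$

Thus $u_{i-1}^2E\xi_i^2\le k_i/n^2$, which gives the first claim.

Let $\eta_i=u_{i-1}T_i(d_i-\xi_i)$ and $N_j=\sum_{i>j}\eta_i$. Then $N_m,N_{m-1},\dots,N_1$ is a martingale, and $EN_1^2\le\sum_ik_i/n^2\le1/n$. Doob's inequality gives $E\max_j|N_j|\le2/\sqrt n$. Summing the identity $T_{i-1}/t_{i-1}-T_i/t_i=T_i(d_i-\xi_i)/t_{i-1}$ over $i>j$, we get

$$u_j(T_j-t_j)=\sum_{i>j}\frac{u_jt_j}{u_{i-1}t_{i-1}}\,\eta_i.$$

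The coefficients lie in $(0,1]$ and decrease in $i$. Summation by parts therefore gives $M\le2\max_j|N_j|$. □

**Theorem 3** *For every $n$, every $\alpha\ge1$ and every nonrandom grid $r$,*

$$-\frac7{\sqrt n}\le R_\alpha(r)-\rho_\alpha(r)\le\frac6{\sqrt n},\qquad\text{where }\ \rho_\alpha(r)=\max_{1\le j\le m}(u_j-u_{j-1}t_j).$$

*The same bounds hold if the supremum defining $R_\alpha(r)$ is restricted to continuous $F$.*

*Proof* Write $\rho=\rho_\alpha(r)$, and note that $\rho\ge h$.

We start with the upper bound. For $x\ge z_m$ we have $\hat F_r(x)=\mathbb F_n(x)=1$, and for $x<z_1$ the two differ by at most $u_1\le\rho$. Let $z_{j-1}\le x<z_j$ with $j\ge2$. By (8) and (12), $\hat F_r(x)-\mathbb F_n(x)\le h\le\rho$. In the other direction, Lemma 3 gives

$$\mathbb F_n(x)-\hat F_r(x)\le u_j-u_{j-1}T_{j-1}\le u_j-u_{j-1}t_j+u_{j-1}d_j+M\le\rho+n^{-1/2}+M.$$

So $\|\hat F_r-F\|\le\rho+n^{-1/2}+M+D_n$, which has expectation at most $\rho+6/\sqrt n$.

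For the lower bound we use distributions that equal $x^\alpha$ above a level $v$, so that the factors in (10) are as small as possible there. Below that level they are badly approximated by linear interpolation. For $v\in(0,1]$ and $N\ge1$, put

$$H_N(u)=\begin{cases}v-(1-e^{-N(v-u)})/N,&0\le u\le v,\\ u,&v\le u\le1,\end{cases}\qquad Q_N=H_N^{1/\alpha}.$$

We have $0<H_N'\le1$ and $H_N(u)\ge u$, so $u/H_N(u)$ is nondecreasing. Hence $Q_N$ is the quantile function of a continuous $F_N\in\mathcal S_\alpha$. Keep $n$ and the $U_i$ fixed, compute $\hat F_r$ from the sample $Q_N(U_i)$, and let $N\to\infty$. Then $H_N\to v$ uniformly on $[0,v]$. Let $j$ attain the maximum defining $\rho$.

If $j=1$, take $v=1$. All $z_i$ tend to $1$, so $\hat p_1\to u_1=\rho$. At $x=Q_N(0)$ we have $F_N(x)=0$ and $\hat F_r(x)=\hat p_1x/z_1\to\rho$. Fatou's lemma gives the lower bound.

If $j\ge2$, take $v=u_j$. Let $J$ be the smallest $l\ge j$ with $p^0_l\ge v$, and let $J=m$ if there is none. For $i>J$ the $i$th factor in (10) equals $1-\xi_i$. Hence, for every $N$,

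$$\hat p_{j-1}\le u_{j-1}T_J\le u_{j-1}t_J+M\le u_{j-1}t_j+\sum_{j<i\le J}u_{i-1}d_i+M.$$

If $J>j$, then $p^0_{J-1}<v$. By Lemma 3 and (2), the last sum is then at most

$$\sum_{j<i<J}\frac{k_i}n+\frac1{\sqrt n}=u_{J-1}-v+\frac1{\sqrt n}\le D_n+\frac1{\sqrt n}.$$

If $J=j$ the sum is empty. In both cases,

$$\hat p_{j-1}\le u_{j-1}t_j+D_n+n^{-1/2}+M.\tag{13}$$

Now put $w_0=p^0_j\wedge v\ge u_j-D_n$, and fix $0<w<w_0$. If $w\le p^0_{j-1}$, then $\hat F_r(Q_N(w))\le\hat p_{j-1}$. Otherwise, linear interpolation gives

$$\hat F_r(Q_N(w))-\hat p_{j-1}\le\frac{Q_N(w)-Q_N(p^0_{j-1})}{Q_N(w_0)-Q_N(p^0_{j-1})}=O\big(e^{-N(w_0-w)}\big).$$

The last step holds because $Q_N'(u)e^{N(v-u)}$ tends to a positive constant, uniformly on $[0,v]$. Since $F_N(Q_N(w))=w$, we may let $N\to\infty$ and then $w\uparrow w_0$ to obtain from (13)

$$\liminf_{N\to\infty}\|\hat F_r-F_N\|\ge\rho-2D_n-n^{-1/2}-M.$$

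Fatou's lemma, (2) and Lemma 3 complete the proof. □

**Corollary 2** *(i) Every nonrandom grid has $R_1(r)\ge\frac1{10}n^{-1/3}-7n^{-1/2}$.*

*(ii) Uniformly in $1\le k\le n$,*

$$R_1(n,k)=\frac kn+\frac1{e\sqrt{2\pi k}}+O\Big(\frac1k+\frac1{\sqrt n}\Big).$$

*(iii) We have $\min_kR_1(n,k)=3(8\pi e^2n)^{-1/3}+O(n^{-1/2})$. This value is attained, up to the remainder, by $k=\lceil(n^2/(8\pi e^2))^{1/3}\rceil$.*

*Proof* Let $V$ be Beta$(a,b)$ with mean $\mu=a/(a+b)$. The derivative of $y^a(1-y)^b$ is $(a+b)(\mu-y)y^{a-1}(1-y)^{b-1}$. Therefore $E(\mu-V)^+=\mu^a(1-\mu)^b/((a+b)B(a,b))$, with $B$ the beta function. For $\alpha=1$, (4) now gives

$$d_i=\sqrt{\frac{k_i}{2\pi r_{i-1}r_i}}\;e^{\sigma(r_i)-\sigma(r_{i-1})-\sigma(k_i)}.\tag{14}$$

We also use that $u_j-u_{j-1}t_j=k_j/n+u_{j-1}(1-t_j)$, and that

$$1-\exp\Big(-\sum_{i>j}d_i\Big)\le1-t_j\le\sum_{i>j}d_i.\tag{15}$$

(i) If $h>1/8$, then $\rho_1(r)>1/8$. Otherwise, choose $j$ with $1/4\le u_{j-1}\le3/8$, so that $u_j\le1/2$. By (14) and $e^{-1/6}/\sqrt{2\pi}>1/3$,

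$$d_i\ge\frac{\sqrt{k_i}}{3n}\ge\frac{k_i}{3n\sqrt{nh}}.$$

So $\sum_{i>j}d_i\ge1/(6\sqrt{nh})$. As $nh\ge1$, (15) gives $1-t_j\ge1/(7\sqrt{nh})$. Hence

$$\rho_1(r)\ge\max\Big\{h,\frac1{28\sqrt{nh}}\Big\}\ge(784n)^{-1/3},\tag{16}$$

and Theorem 3 applies.

(ii) Put $c=(2\pi k)^{-1/2}$. By (14), $d_i\le c/(i-1)$. Thus, for $j\ge2$,

$$u_{j-1}(1-t_j)\le c\,u_{j-1}\log\frac{m-1}{j-1}\le c\,u_{j-1}\log\frac1{u_{j-1}}\le\frac ce.$$

This shows that $\rho_1\le k/n+c/e$.

If $k>n/10$, then $c=O(n^{-1/2})$ and the lower bound $\rho_1\ge k/n$ suffices. Otherwise take $j=\lceil n/(ek)\rceil<m$. Then $k_j=k$, $u_{j-1}=1/e+O(k/n)$, and $\sum_{j<i<m}1/i=1+O(k/n)$. By (14), $d_i\ge ce^{-1/(6k)}/i$ for $2\le i<m$. So (15) yields

$$u_{j-1}(1-t_j)\ge c/e-O(1/k+\sqrt k/n).$$

Since $\sqrt k/n\le n^{-1/2}$, Theorem 3 gives (ii).

(iii) By (ii), the minimum is $O(n^{-1/3})$. By Theorem 3 and (16), a minimizing $k$ is then of exact order $n^{2/3}$, so the remainder in (ii) is $O(n^{-1/2})$. Minimizing the two leading terms gives the claim. □

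When the constraint holds with a margin, much smaller blocks suffice, and Theorem 3 identifies exactly which ones give the parametric rate. Put $I(y)=y-1-\log y$.

**Corollary 3** *Fix $\alpha>1$ and let $k=k(n)$. Then $R_\alpha(n,k)=O(n^{-1/2})$ if and only if*

$$k=O(\sqrt n)\qquad\text{and}\qquad k\ge\frac{\log n-3\log\log n}{2I(\alpha)}-O(1).$$

*Proof* Let $\beta=\max_ju_{j-1}(1-t_j)$. Then $\max(\beta,k/n)\le\rho_\alpha\le\beta+k/n$. By Theorem 3, the condition $k=O(\sqrt n)$ is necessary, and we assume it from now on. Put $\gamma=k^{-3/2}e^{-kI(\alpha)}$. Taking logarithms shows that the second condition is equivalent to $\gamma=O(n^{-1/2})$. So it suffices to prove that $\gamma=O(\beta)$ and $\beta=O(\gamma+n^{-1/2})$.

The density of $W_k/k$ is $\sqrt{k/(2\pi)}\,e^{-\sigma(k)}y^{-1}e^{-kI(y)}$. Also, $(1-1/y)t\le I(y+t)-I(y)\le t$ for $y>1$ and $t\ge0$. By integration, both $E(W_k/k-y)^+$ and $E[(W_k/k-y)^+\wedge1]$ are of exact order $k^{-3/2}e^{-kI(y)}$. This holds uniformly in $k\ge1$ and in $y$ in compact subsets of $(1,\infty)$.

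Write $\xi_i=1-e^{-Y_i}$ with $Y_i=(\log\mu_i-\alpha^{-1}\log V_i)^+$, so that $(Y_i\wedge1)/2\le\xi_i\le Y_i$. For $2\le i<m$ we have $1/i\le-\log\mu_i\le1/(i-1)$ and $-\log V_i=\sum_{(i-1)k\le l<ik}E_l/l$. With $W_k$ the sum of these $E_l$, it follows that

$$\frac1{\alpha i}\Big(\frac{W_k}k-\frac{\alpha i}{i-1}\Big)^+\le Y_i\le\frac1{\alpha(i-1)}\Big(\frac{W_k}k-\frac{\alpha(i-1)}i\Big)^+.$$

Since $I$ is Lipschitz near $\alpha$, there are constants $C$ and $i_0\ge2$, depending only on $\alpha$, such that

$$|\log(id_i/\gamma)|\le C(1+k/i),\qquad i_0\le i<m.\tag{17}$$

For $i\ge m/2$ the ratio $k/i$ is bounded. So (15) with $j=\lceil m/2\rceil$ gives $\gamma=O(\beta)$.

For any integer $i_1\ge i_0$, treat $j\le i_1$ and $j>i_1$ separately. Using (15), and Lemma 3 for $d_m$, we get

$$\beta\le\frac{i_1k}n+\frac1{\sqrt n}+\max_{i_1\le i<m}id_i.$$

If $k\le n^{1/4}$, take $i_1=\max(i_0,k)$. Then (17) gives $\beta=O(\gamma+n^{-1/2})$. If $k>n^{1/4}$, take a constant $i_1$ with $C/i_1\le I(\alpha)/2$. Then the maximum is $O(e^{-kI(\alpha)/2})$, and $\beta=O(n^{-1/2})$. □

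We next show that bounded blocks fail at every nondegenerate star-shaped distribution. For $F\in\mathcal S_1$, put $q=\log Q$. By (1), $0\le q(v)-q(u)\le\log(v/u)$ for $u<v$. So $q$ is locally absolutely continuous on $(0,1]$, with $0\le q'(v)\le1/v$ a.e. Define $\Phi_k(0)=0$ and

$$\Phi_k(u)=u\exp\Big\{-\int_u^1E\Big(q'(v)\frac{W_k}k-\frac1v\Big)^+dv\Big\},\qquad0<u\le1.$$

**Theorem 4** *Let $F\in\mathcal S_1$ and let $k$ be fixed. Then $\|\hat F_{n,k}-\Phi_k\circ F\|\to^P0$. Moreover, $\Phi_k(F(x))<F(x)$ whenever $0<F(x)<1$.*

*Proof* Fix $u\in(0,1)$, and choose $j=j_n$ with $u_j\to u$. We work on the event $p^0_j>u/2$, whose probability tends to one. For $g\in L^1[u/2,1]$, define

$$\Lambda_n(g)=\sum_{i>j}\Big(\int_{p^0_{i-1}}^{p^0_i}g(v)\,dv-\log\frac{r_i}{r_{i-1}}\Big)^+,\qquad \Lambda(g)=\int_u^1E\Big(g(v)\frac{W_k}k-\frac1v\Big)^+dv.$$

By (10), $\hat p_j=u_j\exp(-\Lambda_n(q'))$. Both functionals are Lipschitz on $L^1[u/2,1]$ with constant one. To show that $\Lambda_n(q')\to^P\Lambda(q')$, it therefore suffices to show that $\Lambda_n(g)\to^P\Lambda(g)$ for continuous $g$.

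Use (3), with $G_i=S_{r_i}-S_{r_{i-1}}$. For $j<i<m$ we have $\log(r_i/r_{i-1})=k/(nu_i)+O(n^{-2})$, and the term $i=m$ is $o_P(1)$. Since $g$ is uniformly continuous, $D_n\to^P0$ and $S_{n+1}/n\to^P1$,

$$\Lambda_n(g)=\frac kn\sum_{j<i<m}\Big(g(u_i)\frac{G_i}k-\frac1{u_i}\Big)^++o_P(1).$$

The $G_i$ in this sum are independent Gamma$(k)$ variables. So the main term has variance $O(1/n)$, and its mean is a Riemann sum converging to $\Lambda(g)$. This proves that $\hat p_j\to^P\Phi_k(u)$.

The function $\Phi_k$ increases continuously from $0$ to $1$, and $\hat p_j$ is nondecreasing in $j$. Hence $\max_j|\hat p_j-\Phi_k(u_j)|\to^P0$. The first claim now follows from (8) and (2).

If $0<F(x)<1$, choose $y>x$ with $F(y)<1$. Then $F(y)>F(x)$ because $F$ is star-shaped, and $Q(F(y))\le y<Q(1)$. So $q'>0$ on a subset of $(F(x),1)$ of positive measure. As $W_k$ is unbounded, the integral defining $\Phi_k(F(x))$ is positive. □

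For $k=1$ and $F(x)=x^\alpha$ the limit is $x^{\alpha+e^{-\alpha}}$. Jongbloed (2009) proved this for $\alpha=1$ and stated it for $\alpha>1$.

**Corollary 4** *Suppose that $F\in\mathcal S_1$ is not piecewise linear (with finitely many pieces, jumps allowed). Then $\|\hat F_{n,k}-F\|\to^P0$ if and only if $k\to\infty$ and $k/n\to0$. In that case the convergence is almost sure.*

*Proof* Sufficiency is part of Theorem 1. If $k\not\to\infty$, then $k$ is constant along a subsequence, and Theorem 4 excludes consistency. If $k/n\not\to0$, then $m$ is bounded along a subsequence. Consistency would make $F$ a uniform limit of functions with a bounded number of linear pieces. Passing to a further subsequence along which the knots converge in $[0,Q(1)]$, we would find that $F$ is piecewise linear. □

The restriction to nonrandom grids in Corollary 2(i) cannot be dropped. The estimator in the next proposition is essentially the greatest star-shaped minorant, whose $\sqrt n$ rate is due to Wang (1988). The point here is that it has the form $\hat F_r$.

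**Proposition 1** *Let $r$ consist of $0$ and the ranks $i$ with $i/X_{(i)}\le l/X_{(l)}$ for all $l\ge i$. For every $F\in\mathcal S_1$, a.s.*

$$\|\hat F_r-F\|\le\|\mathbb F_n-F\|+1/n.$$

*Proof* The ratios $\theta_j=u_j/z_j$ are nondecreasing, so $\hat p=u$. For $r_{j-1}<i\le r_j$, the minimum of $l/X_{(l)}$ over $l\ge i$ is attained at a rank in the grid. Hence $\theta_jX_{(i)}\le i/n$.

Let $z_{j-1}\le x<z_j$, with $z_0=0$. Taking $i=r_{j-1}+1$ shows that $0\le\theta_jz_{j-1}-u_{j-1}\le1/n$. By linearity, $\theta_jx-1/n\le\hat F_r(x)\le\theta_jx$. Taking $i=n\mathbb F_n(x)+1$ gives $\theta_jx\le\mathbb F_n(x)+1/n$. Finally, $u_j\ge\mathbb F_n(z_j-)$ and $F$ is star-shaped, so

$$\theta_jx\ge F(z_j-)\,x/z_j-\|\mathbb F_n-F\|\ge F(x)-\|\mathbb F_n-F\|.$$

For $x\ge z_m$ we have $\hat F_r(x)=\mathbb F_n(x)$. □

## 6 Discussion

The two leading terms in Corollary 2(ii) have different origins. The term $k/n$ is the error of interpolation within a block. The other term arises because the constraint can only lower a factor in (10), so sampling errors in different blocks add up instead of cancelling. Over the full star-shaped class, no nonrandom grid of ranks makes both effects of smaller order than $n^{-1/3}$. The criterion (11) escapes this bound because its coarse terms penalize the accumulated error directly.

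Theorem 2 falls short of the parametric rate by a factor $\log n$. That rate is available in any model if one gives up the likelihood and minimizes the Kolmogorov distance to $\mathbb F_n$, as in Wolfowitz (1957). In the star-shaped model it is also attained by the data-dependent grid of Proposition 1. We do not know whether the logarithm in Theorem 2 is needed, either for arbitrary models or for the star-shaped model in particular.
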